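# The Spectral Limit of Multi-View Diffusion Maps: Diffusion, Constraints and Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-sample limit of the leading eigenvalues and eigenvectors of multi-view diffusion maps. The number of views is arbitrary. The views may differ in dimension and bandwidth, and need not be functions of one another. The limiting generator is explicit, and each view acts on it as a diffusion, as a constraint, through jumps, or not at all. With a common bandwidth, the role of a view depends on how far its dimension exceeds the second smallest dimension. An excess of one gives a constraint, an excess of two gives a nonlocal term, and a larger excess makes the view invisible. Only the two views of lowest dimension need to be sampled above the connectivity scale. In one borderline case the generator is random.

## 1. Introduction

Many systems are recorded by several sensors at once, and one would like a single low-dimensional representation of all the recordings. Lindenbaum, Yeredor, Salhov and Averbuch [1] extended diffusion maps [2] to this setting, using a random walk that changes view at every step. The leading eigenvectors of the walk serve as coordinates. Its infinitesimal generator should explain what these coordinates estimate.

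Theorem 7 of [1] addresses this question for two views related by an invertible map, through a pointwise expansion that neglects sampling errors. Ding, Shen and Wu [3] recently gave a bias and variance analysis for any number of mutually diffeomorphic views. They leave open both the spectral behavior and the case of richer relations between views. We treat both questions, for the Gaussian kernel and noise-free data. The contributions are the following.

1. We prove that the leading eigenvalues and eigenvectors of the sampled multi-view matrix converge to those of an explicit operator (Theorem 1). No map between the views is assumed.
2. In the models of [1] and [3], we identify the limit as the weighted Laplacian of a fused metric (Corollary 1). This also corrects the formula in [1].
3. For a common bandwidth, we find an exact dimension threshold beyond which a view has no influence. At the threshold the generator acquires a jump term, even when the kernel matrix of the responsible view is nearly diagonal (Corollary 2).
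4. We show that a sampling condition needed for one-dimensional views is sharp, and we find the random limit at its boundary (Theorem 2).

Section 2 recalls the construction, and Section 3 gives the model and prior work. The main theorem is stated in Section 4 and specialized in Section 5. Section 6 discusses its scope. The main proofs are in the Appendix.

## 2. Background

### 2.1 The multi-view kernel

We observe $n$ samples $\theta_i=(x_i^1,\dots,x_i^L)$ in $L\ge2$ views. Let
$$\mathcal K_l(x,y)=\exp\big(-|x-y|^2/2\sigma_l^2\big),\qquad K^l_{ij}=\mathcal K_l(x_i^l,x_j^l).$$
The matrix $\widehat K\in\mathbb R^{Ln\times Ln}$ has blocks $K^lK^m$ for $l\ne m$ and zero diagonal blocks. If $\widehat D$ is the diagonal matrix of its row sums, the transition matrix of [1] is $\widehat P=\widehat D^{-1}\widehat K$. We denote its eigenvalues by $1=\lambda_0\ge\lambda_1\ge\cdots$.

### 2.2 Quadratic forms

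Put $A_l(s)=\sum_iK^l_{is}$ and $b_l(s)=\sum_{m\ne l}A_m(s)$. For $F=(f_1,\dots,f_L)\in\mathbb R^{Ln}$, let $\bar f_l(s)$ and $v_l(s)$ be the mean and variance of $f_l(i)$ under the weights $K^l_{is}/A_l(s)$. Expanding the squares gives $F^\top(\widehat D-\widehat K)F=\sum_{l<m}E_{lm}$, where
$$E_{lm}=\sum_{s,i,j}K^l_{is}K^m_{sj}\big(f_l(i)-f_m(j)\big)^2=\sum_sA_lA_m\big(v_l+v_m+(\bar f_l-\bar f_m)^2\big).\tag{1}$$
Similarly,
$$F^\top\widehat DF=\sum_l\sum_sb_lA_l\,(v_l+\bar f_l^{\,2}).\tag{2}$$

## 3. Problem formulation and prior work

View $l$ takes values in $\mathcal M_l$, the closure of a relatively compact Lipschitz domain in a smooth embedded Euclidean submanifold of dimension $d_l\ge1$. Closed manifolds are included. The samples are independent, with law $\mu$ on $\Theta=\prod_l\mathcal M_l$. Each marginal $\mu_l$ has a continuous positive density $q_l$, while $\mu$ itself may be singular. Functions on $\mathcal M_l$ are also regarded as functions on $\Theta$.

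We seek the limit of the leading eigenpairs of $\widehat P$ as $n\to\infty$ and all $\sigma_l=\sigma_l(n)\to0$.

### 3.1 Multi-view diffusion

In [1], $x^1$ is uniform on a Euclidean domain, $x^2=\beta(x^1)$ has density $\alpha$, and $\sigma_1=\sigma_2=\sigma$. Theorem 7 there states that one step sends $g$ to $(g+\sigma^2\Delta(g\alpha)/\alpha)\circ\beta+O(\sigma^3)$. This cannot hold in general, because $\widehat P$ preserves constants.

The closest work is [3], where all views are diffeomorphic to one closed manifold. It covers general kernels and high-dimensional noise, and gives bias and variance bounds, but not the limits of the eigenpairs.

### 3.2 Alternating diffusion

Alternating diffusion multiplies two separately normalized kernels. Lederman and Talmon [4] and Talmon and Wu [5] showed that it retains the variables common to both views. The constraints in our limit express the same principle.

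### 3.3 Graph Laplacians

Spectral convergence for a single view is well developed [6–9]. We use the variational scheme of [6], and averaging over cells followed by smoothing, as in [7, 8]. We measure sampling errors in a dual Sobolev norm, an idea also used in [9].

Unequal dimensions are known to affect which parts of a union of manifolds a single graph Laplacian detects [10, 11]. Circles with Poisson shortcuts, similar to those in Theorem 2, appear as small-world models in [12].

## 4. Infinitesimal generator for $L$ views

### 4.1 Scales and roles

Let $\nu_l=(2\pi\sigma_l^2)^{d_l/2}$ and $\kappa_l=n\nu_l$. Thus $\kappa_l$ is the order of the number of neighbors in view $l$. Number the views so that $\nu_1\ge\dots\ge\nu_L$. Set $1'=2$, and $l'=1$ for $l\ge2$. Define
$$p_l=\frac{\nu_l\nu_{l'}}{\nu_1\nu_2},\qquad \epsilon=\max_l\,p_l\sigma_l^2 .$$
We assume that the following limits exist in $[0,\infty]$, as they always do along a subsequence:
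$$\bar p_l=\lim p_l,\quad\bar\kappa_l=\lim\kappa_l,\quad r_{lm}=\lim\frac{\nu_m}{\nu_{l'}}\ (m\ne l),\quad\delta_l=\lim\frac{p_l\sigma_l^2}{\epsilon},\quad\tau_l=\lim\frac{p_l}{\epsilon}.$$
The *diffusive*, *constraining* and *jumping* views are
$$\mathcal D=\{l:\delta_l>0\},\qquad\mathcal C=\{l:\tau_l=\infty\},\qquad\mathcal J=\{l:0<\tau_l<\infty\}.$$
Put $\mathcal S=\mathcal D\cup\{l:\bar p_l>0\}$. Then $\mathcal D\neq\emptyset$ and $\{1,2\}\subset\mathcal S\subset\mathcal C$. Moreover, $r_{lm}>0$ implies $\bar p_m>0$. Since $r_{ll'}=1$, the continuous weights
$$w_l=\sum_{m\ne l}r_{lm}q_m,\qquad W=\sum_l\bar p_l\,q_lw_l$$
are positive on $\Theta$.

### 4.2 Jump forms

Write $\Phi(\omega,a)=\min_{c\in\mathbb R}\sum_i\omega_i(a_i-c)^2$. Draw $y\sim\mu_l$ and, given $y$, independent points $\vartheta_0,\vartheta_1,\dots$ from $\mu(\cdot\mid x^l=y)$. We define a quadratic form $J_l$ on $L^2(\mu)$ as follows.

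- If $\bar\kappa_l=\infty$, then
$$J_l(u)=\min_{g\in L^2(\mu_l)}\int q_lw_l\,(u-g(x^l))^2\,d\mu .$$
- If $0<\bar\kappa_l<\infty$, let $z_0=0$. Given $y$, let $\{z_i\}_{i\ge1}$ be an independent Poisson process on $\mathbb R^{d_l}$ of intensity $(2\pi)^{-d_l/2}\bar\kappa_lq_l(y)$. Then
$$J_l(u)=\bar\kappa_l^{-1}\,\mathbb E\,\Phi\big((e^{-|z_i|^2/2}w_l(\vartheta_i))_{i\ge0},\,(u(\vartheta_i))_{i\ge0}\big).$$
- If $\bar\kappa_l=0$, put $h(z,\vartheta,\vartheta')=\big(1/w_l(\vartheta)+e^{|z|^2/2}/w_l(\vartheta')\big)^{-1}$. Then
$$J_l(u)=(2\pi)^{-d_l/2}\,\mathbb E\Big[q_l(y)\,(u(\vartheta_0)-u(\vartheta_1))^2\int_{\mathbb R^{d_l}}h(z,\vartheta_0,\vartheta_1)\,dz\Big].$$

In each case $J_l(u)$ lies between two positive multiples of $\mathbb E\operatorname{Var}(u\mid x^l)$. In the Poisson case, take $c=u(\vartheta_0)$ for the upper bound, and keep only $z_0$ and its nearest neighbor for the lower bound. Hence $J_l$ is bounded and vanishes exactly on functions of $x^l$. It describes jumps between states that view $l$ cannot distinguish.

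### 4.3 The limit theorem

Let $V$ consist of those $u\in L^2(\mu)$ that can be written as $u=u_l(x^l)$ for every $l\in\mathcal C$, with $u_l\in H^1(\mathcal M_l)$ for $l\in\mathcal D$. On $V$ define
$$\mathcal E(u)=\sum_{l\in\mathcal D}\delta_l\int q_lw_l\,|\nabla u_l|^2\,d\mu+\sum_{l\in\mathcal J}\tau_lJ_l(u),\qquad\mathcal N(u)=\int Wu^2\,d\mu.\tag{3}$$
The form $\mathcal E$ is closed, and $V$ embeds compactly in $L^2(\mu)$. It therefore defines a self-adjoint operator $\mathcal L$ on the closure of $V$ in $L^2(W\mu)$, with eigenvalues $0=\gamma_0\le\gamma_1\le\cdots$. We set $\gamma_k=\infty$ if $\dim V\le k$.

We use three assumptions.

**(A1)** $\kappa_l/\log n\to\infty$ for $l\in\{2\}\cup\mathcal D$, and hence for all $l\in\mathcal S$.

**(A2)** $n\kappa_l\sigma_m^2/\epsilon\to\infty$ whenever $l\in\mathcal C\cup\mathcal J$, $\bar\kappa_l=0$, $r_{lm}>0$ and $d_m=1$.

**(A3)** The *regular* functions, those with $u_l\in H^1(\mathcal M_l)$ for all $l\in\mathcal C$, are dense in $V$ for the norm $(\mathcal E+\mathcal N)^{1/2}$.

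**Theorem 1.** *Assume (A1)–(A3) and fix $k$. Then $(1-\lambda_k)/\epsilon\to\gamma_k$ in probability. If $\gamma_k<\infty$ and $\psi_k=(\psi_k^1,\dots,\psi_k^L)$ is a right eigenvector for $\lambda_k$ with $\psi_k^\top\widehat D\psi_k=n\kappa_1\kappa_2$, then*
$$\min_{\mathcal Lu=\gamma_ku,\ \mathcal N(u)=1}\ \sum_{l\in\mathcal S}\frac1n\sum_{i=1}^n\big(\psi_k^l(i)-u(\theta_i)\big)^2\to0\quad\text{in probability.}$$

The proof is given in the Appendix. Assumption (A2) is void if no view is one-dimensional. Assumption (A3) holds for every joint law when $\mathcal C=\mathcal D$. It also holds in smooth latent models, whichever variables the views share.

**Lemma 1.** *Let $z$ have a continuous positive density on a closed manifold $Z$, and let $x^l=\iota_l(z)$ for smooth surjective submersions $\iota_l:Z\to\mathcal M_l$. Then every $u\in V$ is regular.*

*Proof.* For $m\in\mathcal D$ we have $u=u_m\circ\iota_m\in H^1(Z)$. For $l\in\mathcal C$, use charts in which $\iota_l$ is a coordinate projection. Averaging $u=u_l\circ\iota_l$ over the remaining coordinates shows that $u_l\in H^1$. ∎

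## 5. Special cases

### 5.1 A common manifold

**Corollary 1.** *Let $x^l=\iota_l(z)$ for diffeomorphisms $\iota_l:\mathcal M\to\mathcal M_l$, with induced metrics $g_l$. Suppose that $\kappa_l/\log n\to\infty$ for all $l$. Then Theorem 1 applies, and $\mathcal L$ is the weighted Neumann Laplacian of the measure $W\mu$ and the metric $g$ given by*
$$g^{-1}=W^{-1}\sum_l\delta_lq_lw_l\,g_l^{-1}.$$

*Proof.* Here $V=H^1(\mathcal M)$, all its elements are regular, and (A2) is void. Every $J_l$ vanishes, so $\mathcal E(u)=\int|\nabla u|_g^2\,W\,d\mu$. ∎

In the setting of Section 3.1, with $\beta$ a diffeomorphism, we have $\epsilon=\sigma^2$, $w_1=q_2$ and $w_2=q_1$. The generator is therefore
$$-\mathcal Lf=\frac1{2\,\alpha\circ\beta}\operatorname{div}\Big((\alpha\circ\beta)\big(I+(D\beta^\top D\beta)^{-1}\big)\nabla f\Big),$$
with zero conormal derivative at the boundary.

### 5.2 A common bandwidth

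**Corollary 2.** *Let all $\sigma_l=\sigma$, let $d_1\le\dots\le d_L$, and let $n\sigma^{d_2}/\log n\to\infty$. If some view has dimension $d_2+1$, assume (A3). If $d_2=1$ and some view has dimension $3$, assume $n^2\sigma^3\to\infty$. Then Theorem 1 applies with $\epsilon=\sigma^2$, and the views contribute as follows.*

| Dimension | Contribution of view $l$ |
|---|---|
| $d_l\le d_2$ | $u$ is a function of $x^l$, and diffuses with $\delta_l=1$ |
| $d_l=d_2+1$ | $u$ is a function of $x^l$, with no added energy |
| $d_l=d_2+2$ | the jump term $2\pi J_l(u)$ |
| $d_l\ge d_2+3$ | none: deleting the view does not change the limit |

*Proof.* We have $p_1=1$ and $p_l=(2\pi\sigma^2)^{(d_l-d_2)/2}$ for $l\ge2$, which gives the table. For (A2) it suffices that $n^2\sigma^{d_l}\to\infty$ whenever $d_l\le d_2+2$. This is automatic if $d_l\le2d_2$. The only other case is $(d_2,d_l)=(1,3)$. ∎

The threshold has a simple interpretation. The walk uses an edge of view $l$ about once in $\sigma^{-(d_l-d_2)}$ steps, and then forgets whatever that view does not record. Diffusion over a unit distance takes about $\sigma^{-2}$ steps. The two times agree when $d_l=d_2+2$.

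### 5.3 A random generator

**Theorem 2.** *Let all $\sigma_l=\sigma$, let $d_1=d_2=1$ and $n\sigma/\log n\to\infty$, and assume (A3). Suppose that exactly one view $l$ has dimension $3$, and that $n\kappa_l\to a\in[0,\infty)$. Let $\Pi$ be a Poisson process of points $(z,\vartheta,\vartheta')\in\mathbb R^3\times\Theta^2$ with intensity*
$$\frac a2(2\pi)^{-3/2}\,dz\int q_l(y)\,\mu(d\vartheta\mid x^l=y)\,\mu(d\vartheta'\mid x^l=y)\,\mu_l(dy).$$
*Then $(1-\lambda_k)/\sigma^2$ converges in distribution to the eigenvalue $\gamma_k$ of (3) with $J_l$ replaced by*
$$J^\Pi(u)=\frac1a\sum_\Pi\big(h(z,\vartheta,\vartheta')+h(z,\vartheta',\vartheta)\big)\big(u(\vartheta)-u(\vartheta')\big)^2 .$$
*Here $u$ is evaluated through the continuous version of $u_1(x^1)$, and $J^\Pi=0$ if $a=0$.*

The proof is in Section 7.6.

### 5.4 Example: an irrelevant sensor

Let $x^1=x^2$ be uniform on the unit circle. Let $x^3$ be independent of them and uniform on a closed manifold of volume $4\pi^2$. Use a common bandwidth with $\log n/n\ll\sigma\ll1$.

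If $d_3=2$, then $V$ contains only constants, so $(1-\lambda_1)/\sigma^2\to\infty$. If $d_3\ge4$, the nonzero limiting eigenvalues are those of the circle, namely $j^2$ for $j\ge1$, each twice. If $d_3=3$, substituting $w_3=1/\pi$ and $W=1/(2\pi^2)$ in (3) gives the following.

| Bandwidth | Nonzero limiting eigenvalues |
|---|---|
| $\sigma\gg n^{-1/3}$ | $j^2+1$ |
| $n^{-2/3}\ll\sigma\ll n^{-1/3}$ | $j^2+2\sum_{i\ge1}(-1)^{i-1}i^{-3/2}\approx j^2+1.53$ |
| $\sigma\sim cn^{-2/3}$ | those of a circle with Poisson shortcuts |
| $\sigma\ll n^{-2/3}$ | $j^2$ |

## 6. Discussion

Multi-view diffusion coordinates converge to functions of the variables shared by the constraining views. Which views constrain is decided by dimensions and bandwidths, whatever their relevance to the task. With a common bandwidth, a sensor with enough private variables is discarded. If the bandwidths instead make all $\kappa_l$ comparable, every view constrains, and only the views of highest dimension diffuse.

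The results are asymptotic and come with no rate. They concern Gaussian kernels, data lying on the manifolds, and eigenvalues near $1$. Without (A3), the proof gives only the lower bound $(1-\lambda_k)/\epsilon\ge\gamma_k-o_P(1)$.

## 7. Appendix

We prove Theorem 1 and then Theorem 2.

The constants $c,C>0$ do not depend on $n$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$, and $\|f\|_n^2=n^{-1}\sum_if(i)^2$, with functions evaluated at the samples. The numbers $\gamma_{n,k}=(1-\lambda_k)/\epsilon$ are the min–max values of $\mathcal E_n/\mathcal N_n$, where
$$\mathcal E_n(F)=\frac{F^\top(\widehat D-\widehat K)F}{\epsilon n\kappa_1\kappa_2},\qquad\mathcal N_n(F)=\frac{F^\top\widehat DF}{n\kappa_1\kappa_2}.$$

We use standard properties of Lipschitz domains. Balls of radius $t\le1$ centered in $\mathcal M_l$ have measure of order $t^{d_l}$. Smooth functions are dense in $H^1$, and the Rellich and Sobolev theorems hold. Extension, charts and the $L^2$ translation estimate for $H^1$ functions give
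$$\iint\mathcal K_l(x,y)(g(x)-g(y))^2\,d\mu_l\,d\mu_l\le C\nu_l\sigma_l^2\|g\|_{H^1}^2.\tag{4}$$

The proof uses only countably many statements of convergence in probability. Every subsequence has a further subsequence along which all of them hold almost surely. It suffices to prove the conclusions along that subsequence, for a fixed such outcome. Continuous test functions $\varphi$ are always taken from a fixed countable dense subset of $C(\Theta)$ containing $1$.

### 7.1 Well-sampled views

Let $l\in\mathcal S$; we drop this index where possible. By (A1), choose $\eta\to0$ with $\eta^d\kappa/\log n\to\infty$. The Voronoi cells of a maximal separated set partition $\mathcal M_l$ into cells $Q$ of diameter at most $\eta\sigma$ and measure at least $c(\eta\sigma)^d$. Put
$$\mathcal K^\flat=\mathcal K^{1+\eta},\qquad q_{l,n}(x)=\nu^{-1}\!\int\mathcal K^\flat(x,y)\,d\mu_l(y).$$
For every view $l$, put $w_{l,n}=\sum_{m\ne l}r_{lm}q_{m,n}$. The functions $q_{l,n}$ and $w_{l,n}$ lie in $[c,C]$ and converge almost everywhere to $q_l$ and $w_l$.

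If $|x-x'|,|y-y'|\le\eta\sigma$, the inequality $(s+t)^2\le(1+\eta)s^2+(1+\eta^{-1})t^2$ gives
$$\mathcal K(x',y')\ge e^{-2\eta(1+\eta)}\mathcal K^\flat(x,y).\tag{5}$$
Also, $\int(\mathcal K-\mathcal K^\flat)(x,y)\,d\mu_l(y)\le C\eta\nu$.

Bernstein's inequality and a union bound give the following, in probability and uniformly in $s$ and $Q$:
$$A_l(s)=(1+o(1))\kappa_lq_{l,n}(x_s^l)\quad(l\in\mathcal S),\qquad A_m(s)\le C(\kappa_m+\log n)\quad(\text{all }m),\tag{6}$$
$$\frac1n\sum_{s:\,x_s^l\in Q}\varphi(\theta_s)=\int_{\{x^l\in Q\}}\varphi\,d\mu+o(\mu_l(Q)).\tag{7}$$
Equation (7) also holds with $w_{l,n}$ in place of $\varphi$. Markov's inequality gives $\|q_{l,n}-q_l\|_n\to0$.

Since $\kappa_{l'}\gg\log n$, (6) implies, for every view $l$,
$$b_l(s)=(1+o(1))\kappa_{l'}w_{l,n}(\theta_s),\qquad\max_sA_m(s)=o(\kappa_{l'})\ \text{ if }r_{lm}=0.\tag{8}$$
In particular, the first formula is unchanged if $b_l$ is summed over $\mathcal S$ only.

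For $g\in L^2(\mu_l)$, let $Tg(x)$ and $\operatorname{Var}_xg$ be the mean and variance of $g$ under the probability measure proportional to $\mathcal K^\flat(x,y)\,d\mu_l(y)$. Put $I(g)=\int\operatorname{Var}_xg\,d\mu_l(x)$. Let $G=1$, $\log(1/\sigma)$ or $\sigma^{2-d}$ according as $d=1$, $d=2$ or $d\ge3$.

**Lemma 2.** *There are functions $1\le\Lambda_n\le C$, tending to $1$ almost everywhere, such that*
$$\|g-Tg\|^2\le CI(g),\qquad\sigma^2|\nabla Tg(x)|^2\le\Lambda_n(x)\operatorname{Var}_xg.\tag{9}$$
*If $\bar p_l>0$, then also*
$$\|Tg\|_\infty^2\le C\min(\nu^{-1},\epsilon\sigma^{-2}G)\,\big(\|g\|^2+\epsilon^{-1}I(g)\big).\tag{10}$$

*Proof.* The Gaussian kernel is positive semidefinite, so $0\le T\le\mathrm{Id}$ on $L^2(q_{l,n}\mu_l)$. Hence $(\mathrm{Id}-T)^2\le\mathrm{Id}-T^2$. The quadratic form of the right side is $\int q_{l,n}\operatorname{Var}_xg\,d\mu_l$, which proves the first inequality.

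Differentiation gives $\nabla Tg(x)=(1+\eta)\sigma^{-2}\operatorname{Cov}_x(g(y),P_xy)$, where $P_x$ projects onto the tangent space. The covariance of $P_xy/\sigma$ is uniformly bounded and tends to the identity at interior points. Cauchy–Schwarz gives the second inequality.

For (10), Jensen's inequality gives $\|Tg\|_\infty\le C\nu^{-1/p}\|g\|_{L^p}$. The case $p=2$ gives the factor $\nu^{-1}$.

For the other factor, normalize $\|g\|^2+\epsilon^{-1}I(g)=1$ and write $Tg=T(g-Tg)+T(Tg)$. The square of the first term is at most $C\epsilon/\nu\le C\epsilon\sigma^{-2}G$. Since $\epsilon\ge c\sigma^2$, (9) gives $\|Tg\|_{H^1}^2\le C\epsilon\sigma^{-2}$. To bound the second term, apply the Sobolev inequality with $p=\infty$ if $d=1$, and with $p=2d/(d-2)$ if $d\ge3$. If $d=2$, use $\|\cdot\|_{L^p}\le C\sqrt p\,\|\cdot\|_{H^1}$ with $p=\log(1/\sigma)$. ∎

For $f\in\mathbb R^n$, let $\tilde f$ be the function on $\mathcal M_l$ equal on each cell to the average of $f$ over the samples in that cell. Let $\tilde w_n$ be the conditional expectation of $w_{l,n}$ given the cell of $x^l$. Since the cells shrink, $\tilde w_n\to\mathbb E[w_l\mid x^l]$ in measure.

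**Lemma 3.** *Uniformly in $f$, $s$, $t\in\mathbb R$ and $x$ in the cell of $x_s^l$,*
$$\kappa^{-1}\sum_iK_{is}(f(i)-t)^2\ge(1-o(1))\,q_{l,n}(x)\big(\operatorname{Var}_x\tilde f+(T\tilde f(x)-t)^2\big).\tag{11}$$
*Moreover,*
$$\frac1{n\kappa}\sum_sw_{l,n}(\theta_s)A(s)v(s)\ge(1-o(1))\int\tilde w_nq_{l,n}\operatorname{Var}_x\tilde f\,d\mu_l,\tag{12}$$
$$I(\tilde f)+\|f-\bar f\|_n^2+\|f-\tilde f\|_n^2\le\frac Cn\sum_sv(s).\tag{13}$$

*Proof.* Inequality (11) follows from (5), Jensen's inequality in each cell, and (7) with $\varphi=1$.

Now take $t=\bar f(s)$, average $x$ over its cell, multiply by $w_{l,n}(\theta_s)$, and sum over $s$ using (7). This gives (12), and hence the bound on $I(\tilde f)$.

The bound on $f-\bar f$ follows from (6) and the first argument of Lemma 2, applied to the matrix $K$.

Finally, for each cell $Q$ and each $s$,
$$\sum_{x_i^l\in Q}(f(i)-\tilde f|_Q)^2\le\sum_{x_i^l\in Q}(f(i)-\bar f(s))^2 .$$
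Average this over the samples $s$ within distance $\sigma$ of $Q$. There are at least $c\kappa$ of them by (7), and for them $K_{is}\ge c$ whenever $x_i^l\in Q$. Summing over $Q$ completes (13). ∎

### 7.2 The remaining views

Fix $l\notin\mathcal S$ and define
$$J_n(g)=\frac1{n\kappa_l}\sum_j\Phi\big((K^l_{js}w_{l,n}(\theta_s))_s,\,(g(\theta_s))_s\big).$$
Let $\bar J_n$ be the deterministic form $g\mapsto\mathbb EJ_n(g)$. We use the same symbols for the associated bilinear forms, one of whose arguments may be Hilbert-valued.

**Lemma 4.** *(a) For $g\in L^2(\mu)$, we have $\bar J_n(g)\le C\|g\|^2$ and $\bar J_n(g)\to J_l(g)$.*

*(b) If $g$ is bounded and $\Psi$ is a bounded measurable map from $\Theta$ to a separable Hilbert space, then*
$$\mathbb E\,|J_n(g,\Psi)-\bar J_n(g,\Psi)|^2\le C\|g\|_\infty^2\|\Psi\|_\infty^2\Big(\frac1n+\frac1{n\kappa_l}\Big).$$

*Proof.* The bilinear form of $\Phi$ is $\sum_s\omega_s(g_s-\bar g)(\Psi_s-\bar\Psi)$, where bars denote $\omega$-weighted means. Its derivative in $\omega_s$ is
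$$(g_s-\bar g)(\Psi_s-\bar\Psi).\tag{14}$$

(b) By (14), deleting sample $i$ changes the $j$-th summand, for $j\ne i$, by at most $C\|g\|_\infty\|\Psi\|_\infty K^l_{ij}$. The $i$-th summand is itself at most $C\|g\|_\infty\|\Psi\|_\infty\sum_{j\ne i}K^l_{ij}$. Also, $\mathbb E(\sum_{j\ne i}K^l_{ij})^2\le C(\kappa_l+\kappa_l^2)$.

The Efron–Stein inequality states that $\mathbb E|Z-\mathbb EZ|^2\le\sum_i\mathbb E|Z-Z_i|^2$ whenever $Z_i$ does not depend on sample $i$. It extends to Hilbert spaces coordinatewise, and gives (b).

(a) Taking $c=g(\theta_j)$ in the $j$-th summand gives the bound. For the limit we may therefore assume $|g|\le1$.

For $s=j$ and $\Psi=g$, the derivative (14) is at most $C\sum_{t\ne j}K^l_{jt}$. So replacing $w_{l,n}$ by $w_l$ changes $J_n(g)$ by at most
$$\frac C{n\kappa_l}\sum_{j\ne s}K^l_{js}\,|w_{l,n}-w_l|(\theta_s),\tag{15}$$
whose mean tends to zero. We make this replacement.

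By Lebesgue differentiation, for almost every $y$ the image of $\nu_l^{-1}\mu$ under
$$\theta\mapsto\big((x^l-y)/\sigma_l,\ \theta,\ g(\theta)\big)$$
converges vaguely. The limit is the product of $(2\pi)^{-d_l/2}q_l(y)\,dz$ on the tangent space with the conditional law of $(\theta,g(\theta))$ given $x^l=y$. To see this, apply the differentiation theorem to the conditional expectations of a countable dense set of continuous functions on $\Theta\times[-1,1]$.

Condition on $\theta_j$, with $x_j^l=y$ such a point, and let $\Phi_j$ be the $j$-th summand. By (14), samples farther than $R\sigma_l$ from $y$ change the conditional mean of $\Phi_j/\kappa_l$ by an amount that vanishes as $R\to\infty$, uniformly in $n$. Also, $\Phi_j/\kappa_l$ has bounded conditional mean, and bounded second moment if $\bar\kappa_l>0$. There are three cases.

- If $\bar\kappa_l=\infty$, the sums $\kappa_l^{-1}\sum_sK^l_{js}(w_lg^e)(\theta_s)$, for $e=0,1,2$, have variance $O(1/\kappa_l)$. They converge in probability to $q_l(y)\,\mathbb E[w_lg^e\mid x^l=y]$. Thus $\Phi_j/\kappa_l\to q_l(y)\min_c\mathbb E[w_l(g-c)^2\mid x^l=y]$.
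- If $0<\bar\kappa_l<\infty$, the number of other samples within $R\sigma_l$ is binomial with convergent mean. Given this number, their rescaled positions and marks are independent with a convergent law. They therefore converge to the marked Poisson process of Section 4.2, restricted to $|z|\le R$.
- If $\bar\kappa_l=0$, use $\Phi=\sum_{s<t}\omega_s\omega_t(g_s-g_t)^2/\sum_s\omega_s$ and $\omega_j\ge c$. With $z_{js}=(x_s^l-x_j^l)/\sigma_l$, this gives
$$\Phi_j=\sum_{s\ne j}h(z_{js},\theta_j,\theta_s)(g(\theta_j)-g(\theta_s))^2+O\Big(\sum_{s\ne t;\ s,t\ne j}K^l_{js}K^l_{jt}\Big).\tag{16}$$
The remainder has mean $O(\kappa_l^2)$, and the vague limit evaluates the mean of the main term.

In each case, dominated convergence gives $\mathbb E\Phi_j/\kappa_l\to J_l(g)$. ∎

Now suppose also that $\tau_l>0$, and let $m$ range over the views with $r_{lm}>0$. Give $H=\bigoplus_mL^2(\mu_m)$ the Hilbert norm with square $\sum_m(\|g_m\|^2+\epsilon^{-1}I_m(g_m))$. For $\mathbf g\in H$ put
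$$U_{\mathbf g}=w_{l,n}^{-1}\sum_mr_{lm}\,q_{m,n}\,T_mg_m .$$
The next lemma is the reason that view $l$ need not be well sampled.

**Lemma 5.** *For bounded $g$, in probability, $J_n(g)\to J_l(g)$ and*
$$\sup_{\|\mathbf g\|_H\le1}|J_n(g,U_{\mathbf g})-\bar J_n(g,U_{\mathbf g})|\to0 .$$

*Proof.* Let $\Psi(\theta)\in H^*$ be the functional $\mathbf g\mapsto U_{\mathbf g}(\theta)$. By (10), $\|\Psi\|_\infty^2\le C\Gamma$, where
$$\Gamma=\sum_m\min(\nu_m^{-1},\epsilon\sigma_m^{-2}G_m)\ge c .$$
By Lemma 4, both claims follow once $\Gamma/n\to0$ and $\Gamma/(n\kappa_l)\to0$.

We have $\Gamma/n\le\sum_m1/\kappa_m\to0$, which also settles the case $\bar\kappa_l>0$. If $\bar\kappa_l=0$, (A2) covers the terms with $d_m=1$. For $d_m\ge2$, note that $\kappa_l=p_l\kappa_2\ge c\epsilon\kappa_2$, so
$$\frac{\epsilon G_m}{n\kappa_l\sigma_m^2}\le\frac{CG_m}{n\kappa_2\sigma_m^2}\le\frac{C\log n}{\kappa_m\kappa_2}\to0.\qquad∎$$

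### 7.3 Compactness and the lower bound

For $F_n=(f_1,\dots,f_L)$, write $F_n\to u$ if $\tilde f_1\to u$ in $L^2(\mu)$. This notion respects linear combinations.

**Lemma 6.** *If $\mathcal E_n(F_n)+\|f_1\|_n^2$ is bounded, then $F_n$ has a convergent subsequence. If in addition $F_n\to u$, then $u\in V$ and*
$$\|f_l-\varphi\|_n\to\|u-\varphi\|\ \ (l\in\mathcal S),\qquad\mathcal N_n(F_n)\to\mathcal N(u),\qquad\liminf\mathcal E_n(F_n)\ge\mathcal E(u).$$

*Proof.* **Compactness.** By (1) and (6), for $l\in\mathcal S$,
$$\frac1n\sum_sv_l(s)+\|\bar f_l-\bar f_1\|_n^2\le C\epsilon/p_l\to0.\tag{17}$$
By (13), the vectors $f_l,\bar f_l,\tilde f_l$, for $l\in\mathcal S$, are bounded and all within $o(1)$ of each other in $\|\cdot\|_n$. Expanding the square and using (7) gives $\|\tilde f_l-\varphi\|_n^2-\|\tilde f_l-\varphi\|^2\to0$.

Taking $\varphi$ close to $u$, we see that if one $\tilde f_l$ converges to $u$ in $L^2(\mu)$, then all do. In that case $u$ is a function of each $x^l$ with $l\in\mathcal S$, and the first stated limit holds.

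For $l\in\mathcal D$, (13) and (17) give $I(\tilde f_l)\le C\sigma_l^2$. By (9), $T\tilde f_l$ is bounded in $H^1$ and $\tilde f_l-T\tilde f_l\to0$. Rellich's theorem yields a convergent subsequence. Whenever $F_n\to u$, we get $T\tilde f_l\rightharpoonup u_l$ in $H^1(\mathcal M_l)$.

**Mass.** By (2), (6) and (8), a view $l\in\mathcal S$ contributes
$$(1+o(1))\frac{p_l}n\sum_sw_{l,n}q_{l,n}(v_l+\bar f_l^{\,2})$$
to $\mathcal N_n$. Using (17), and replacing $\bar f_l$ by $\varphi$ close to $u$, we find that this tends to $\bar p_l\int w_lq_lu^2d\mu$.

For $l\notin\mathcal S$ we have $b_l\le CA_1$ and $\max_sA_l=o(\kappa_2)$. The term of this view in (2) is therefore at most
$$C\sum_{s,i,j}K^1_{is}K^l_{sj}f_l(j)^2\le CE_{1l}+C\sum_sA_lA_1(v_1+\bar f_1^{\,2})=o(n\kappa_1\kappa_2).$$

**Diffusion.** By (1), (8), (12) and (9), the pairs of views within $\mathcal S$ contribute at least
$$(1-o(1))\sum_{l\in\mathcal D}\frac{p_l\sigma_l^2}\epsilon\int\frac{\tilde w_nq_{l,n}}{\Lambda_n}|\nabla T\tilde f_l|^2\,d\mu_l$$
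to $\mathcal E_n$. The weights are bounded and converge in measure to $q_l\,\mathbb E[w_l\mid x^l]$. Their square roots times the gradients thus converge weakly in $L^2$. Lower semicontinuity of the norm gives the first sum in (3).

**Jumps and constraints.** Let $l\notin\mathcal S$ with $\tau_l>0$, and put $U_n=U_{(\tilde f_m)}$. By (13) and (17), $(\tilde f_m)$ is bounded in $H$. By (9), $U_n\to u$ in $L^2(\mu)$.

Apply (11) in view $m$, with $x=x_s^m$ and $t=f_l(j)$. Then use Jensen's inequality in $m$. This gives
$$\sum_{m:\,r_{lm}>0}\frac{E_{lm}}{\epsilon n\kappa_1\kappa_2}\ge\frac{1-o(1)}{\epsilon n\kappa_2}\sum_{j,s}K^l_{js}w_{l,n}(\theta_s)\big(U_n(\theta_s)-f_l(j)\big)^2\ge(1-o(1))\frac{p_l}\epsilon J_n(U_n).\tag{18}$$
Since $J_n$ is nonnegative, $J_n(U_n)\ge2J_n(\varphi,U_n)-J_n(\varphi)$. By Lemmas 4(a) and 5, the right side tends to $2J_l(\varphi,u)-J_l(\varphi)$. Letting $\varphi\to u$ gives $\liminf J_n(U_n)\ge J_l(u)$.

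If $\tau_l=\infty$, bounded energy forces $J_l(u)=0$, so $u$ is a function of $x^l$. Hence $u\in V$. If $\tau_l<\infty$, we obtain the term $\tau_lJ_l(u)$. No pair of views has been used twice, so the lower bounds add. ∎

### 7.4 The upper bound

For a bounded regular $u$, define $F^u$ as follows. If $l\notin\mathcal J$, set $f_l(i)=u(\theta_i)$. If $l\in\mathcal J$, let $f_l(i)$ be the mean of $u(\theta_s)$ under the weights $K^l_{is}w_{l,n}(\theta_s)$. The map $u\mapsto F^u$ is linear.

**Lemma 7.** *$\mathcal E_n(F^u)\to\mathcal E(u)$ in probability.*

*Proof.* Put
$$\rho_l(s)=\sum_iK^l_{is}(f_l(i)-u(\theta_s)),\qquad\Delta_l(s)=\sum_iK^l_{is}(f_l(i)-u(\theta_s))^2 .$$
Expanding (1) gives $\mathcal E_n(F^u)=\sum_lX_l-2\sum_{l<m}Y_{lm}$, where
$$X_l=\frac{\sum_sb_l\Delta_l}{\epsilon n\kappa_1\kappa_2}=(1+o(1))\frac{p_l}{\epsilon n\kappa_l}\sum_sw_{l,n}(\theta_s)\Delta_l(s),\qquad Y_{lm}=\frac{\sum_s\rho_l\rho_m}{\epsilon n\kappa_1\kappa_2}.$$
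We first find the limit of each $X_l$.

- If $\tau_l=0$, then $\mathbb E\Delta_l(s)\le C\kappa_l$, so $X_l\to0$.
- If $l\in\mathcal J$, then $X_l=(\tau_l+o(1))J_n(u)\to\tau_lJ_l(u)$ by Lemma 5.
- If $l\in\mathcal C\setminus\mathcal D$, then (4) gives $X_l=O_P(p_l\sigma_l^2/\epsilon)\to0$.

For $l\in\mathcal D$, we claim that in probability
$$\frac1n\sum_s\Big|\frac{\Delta_l(s)}{\kappa_l\sigma_l^2}-(q_l|\nabla u_l|^2)(x_s^l)\Big|\to0,\qquad\frac1n\sum_s\frac{\rho_l(s)^2}{\kappa_l^2\sigma_l^2}\to0.\tag{19}$$
These statements involve view $l$ alone. By (4) and $\rho_l^2\le A_l\Delta_l$, it suffices to prove them for smooth $u_l$.

Given $x_s^l$, the variables $\Delta_l(s)/(\kappa_l\sigma_l^2)$ and $\rho_l(s)/(\kappa_l\sigma_l)$ then have bounded means and variances $O(1/\kappa_l)$. At interior points, a first-order Taylor expansion shows that the means tend to $q_l|\nabla u_l|^2$ and $0$. Dominated convergence proves (19). Hence $X_l\to\delta_l\int q_lw_l|\nabla u_l|^2d\mu$.

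It remains to show that $Y_{lm}\to0$. By Cauchy–Schwarz, $Y_{lm}^2\le Z_{lm}Z_{ml}$, where
$$Z_{lm}=\frac{\sum_s(A_m/A_l)\rho_l^2}{\epsilon n\kappa_1\kappa_2}\le X_l\max_s\frac{A_m}{b_l}\le X_l=O_P(1).$$
If $m\notin\mathcal S$, then $Z_{lm}\to0$ by (8). If $m\in\mathcal S\setminus\mathcal D$, then $Z_{ml}\le X_m\to0$. If $m\in\mathcal D$, then $Z_{ml}\le C(p_m/\epsilon)\,n^{-1}\sum_s(\rho_m/\kappa_m)^2\to0$ by (19). ∎

### 7.5 Proof of Theorem 1

**Upper bound.** By (A3) and truncation, $V$ has a countable dense set $\mathcal U$ of bounded regular functions that is closed under addition.

Let $u\in\mathcal U$. By Lemmas 6 and 7 and the law of large numbers, every subsequential limit $u'$ of $F^u$ satisfies $\|u'-\varphi\|=\|u-\varphi\|$ for all $\varphi$. Thus $F^u\to u$ and $\mathcal N_n(F^u)\to\mathcal N(u)$.

By polarization, the matrices of $\mathcal E_n$ and $\mathcal N_n$ on $F^{u_0},\dots,F^{u_k}$ converge to those of $\mathcal E$ and $\mathcal N$, for any $u_0,\dots,u_k\in\mathcal U$. The min–max principle and density give $\limsup\gamma_{n,k}\le\gamma_k$.

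**Lower bound.** Take a subsequence along which $\gamma_{n,k}$ has a finite limit, and take $\mathcal N_n$-orthonormal eigenvectors $\psi_0,\dots,\psi_k$. By (6) and (8), $\mathcal N_n(F)\ge c\|f_1\|_n^2$. Lemma 6 therefore gives $\psi_j\to u_j\in V$ along a further subsequence.

Apply Lemma 6 to linear combinations of the $\psi_j$. It shows that the $u_j$ are $\mathcal N$-orthonormal, and that $\mathcal E\le(\lim\gamma_{n,k})\,\mathcal N$ on their span. Thus $\gamma_k\le\lim\gamma_{n,k}$. This proves the convergence of eigenvalues, including the case $\gamma_k=\infty$.

**Eigenvectors.** If $\gamma_k<\infty$, the same limits satisfy $\mathcal E(u_j)\le\gamma_j$ for $j\le k$. They are orthonormal, so the Rayleigh principle and induction on $j$ give $\mathcal Lu_j=\gamma_ju_j$.

The eigenspace of $\gamma_k$ is finite-dimensional. The law of large numbers therefore gives $\|u-\varphi\|_n\to\|u-\varphi\|$ simultaneously for all $u$ in it. Hence, for $l\in\mathcal S$,
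$$\limsup\|\psi_k^l-u_k\|_n\le2\|u_k-\varphi\|,$$
which can be made arbitrarily small. Every subsequence has such a further subsequence, and the theorem follows. ∎

### 7.6 Proof of Theorem 2

As in Corollary 2, (A2) can fail only for the three-dimensional view $l$. We therefore only need a replacement for Lemma 5 in that view.

Since $\kappa_l\to0$, (15) and (16) show that in probability, uniformly over $|g|\le1$,
$$J_n(g)-\int(g(\theta)-g(\theta'))^2\,d\xi_n\to0,\qquad\xi_n=\frac1{n\kappa_l}\sum_{j\ne s}h(z_{js},\theta_j,\theta_s)\,\delta_{(\theta_j,\theta_s)}.$$
The pairs with $|z_{js}|>R$ carry an expected mass that vanishes as $R\to\infty$, uniformly in $n$. If $a=0$, then with probability tending to one there are no other pairs, so $\xi_n\to0$.

Let $a>0$, and mark each unordered pair with $|z_{js}|\le R$ by $(|z_{js}|,\{\theta_j,\theta_s\})$. By the vague limit in Lemma 4, the mean measure of these marks converges to the corresponding mean measure of $\Pi$.

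We use the following form of [13, Theorem 2]. Suppose that each indicator $B_i$ is independent of the family of indicators outside its neighborhood. Then the total variation distance from independent Poisson variables with the same means is at most
$$C\Big(\sum_{i\sim j}\mathbb EB_i\,\mathbb EB_j+\sum_{i\sim j,\ i\ne j}\mathbb EB_iB_j\Big).$$
Apply this to the indicators that a pair has its mark in a given set of a finite partition. Two pairs are neighbors if they share a sample. Both sums are $O(n^3\sigma^6)=O(1/n)$. Thus $\xi_n$ converges in distribution, in the weak topology, to the finite random measure that defines $J^\Pi$.

By Skorokhod's representation theorem we may assume that $\xi_n$ converges almost surely, drawing each sample from its conditional law given $\xi_n$. Then $J_n(g)\to J^\Pi(g)$ for every continuous $g$. This is what Lemma 7 requires.

In Lemma 6, each view $m$ entering $U_n$ is one-dimensional and diffusive. So $T_m\tilde f_m$ is bounded in $H^1$ and converges uniformly to $u_m$. The continuous functions $u_m(x^m)$ agree on the support of $\mu$, and hence $U_n\to u$ uniformly there. It follows that $J_n(U_n)\to J^\Pi(u)$ in (18).

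Finally, $J^\Pi$ is continuous on $H^1(\mathcal M_1)$, so $\mathcal U$ remains dense for the modified form. Section 7.5 now applies to each outcome. ∎
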